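# An Area Law for the Robustness of Reset Control Systems to Frequency Response Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of reset control systems is often assessed by checking the $H_\beta$ condition on a measured frequency response. This paper asks how accurate that response has to be. For loops with a first order reset element that satisfy the condition, a stable additive error is proved harmless if two quantities lie below explicit bounds: its peak, and the area under its envelope on a logarithmic frequency axis. A converse is proved when the shaping filter is absent or biproper, there is no time regularization, and the linear part has either unstable poles, all simple, or a multiple pole at the origin and otherwise stable poles. For these loops, and envelopes with slope between 0 and −20 dB/decade, the robustness margin equals the reciprocal of the area up to constant factors. In particular, errors of arbitrarily small $H_\infty$ norm destabilize them. For errors of bandwidth $\Omega$ their margin is of order $1/\ln\Omega$, whereas the $H_\beta$ condition is already lost at order $1/\Omega$. For reset elements with a positive corner frequency, a sufficiently fast low-pass filter in the reset line restores a positive $H_\infty$ margin.

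## 1 Introduction

Reset controllers go back to the Clegg Integrator (CI) [6] and the first order reset element [11]. They are attractive in motion control because they can be tuned on Frequency Response Function (FRF) measurements, and it is desirable to decide stability from the same data.

The standard tool is the $H_\beta$ condition [2]. Dastjerdi, Astolfi and HosseinNia [7] turned it into a graphical test on the FRF. Their test covers the Generalized First Order Reset Element (GFORE), which resets to a fraction of its state, and allows a shaping filter in the reset line. Hosseini and HosseinNia [12] extended the test to parallel architectures and studied its feasibility under delay. Circle-type conditions [14] and scaled graphs [13] address other reset laws. For the zero-crossing law, robustness has been studied with respect to an uncertain output matrix [9], and to noise and small perturbations of a model of fixed order [1].

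A measured FRF, however, determines the plant only up to an error of unknown order. For a linear loop the small gain theorem shows that a small peak error is harmless. To the best of our knowledge the corresponding question for the loops certified in [7,12] has not been posed: *in which sense must the FRF error be small for the certificate to remain valid?*

In this paper the error is measured by the area under its envelope, with linear magnitude and logarithmic frequency. For every loop with a GFORE or a CI that satisfies the $H_\beta$ condition, a small peak and a small area suffice (Theorem 1). Suppose in addition that the shaping filter is biproper, that no time regularization is used, and that the linear part is unstable or of rigid-body type in the sense of Definition 3. Then the margin is comparable to the reciprocal of the area, uniformly over all envelopes with slope between 0 and −20 dB/decade (Theorem 3). Such loops have no $H_\infty$ margin at all. Nevertheless, they tolerate errors of exponentially larger bandwidth than the $H_\beta$ test does.

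Several ideas are borrowed. Resets are treated as impulses acting on the base linear loop, as in [4]. The tail estimate in Theorem 1 adapts the classical relation between quadratic variation and smoothness of order one half [3]. The averaging over octaves in Theorem 2 follows the usual construction of unbounded functions in the Sobolev space $H^{1/2}$. The closest analogue of the result is in sampled-data control, where samplers require a strictly proper prefilter [5] and robustness to linear time-invariant errors involves a sum over aliased frequencies [8,10]. There a clock fixes the instants. Here the loop generates them, and the error has to create the zero crossings that destabilize it.

Section 2 formulates the problem. Sections 3 and 4 treat errors of small and of large area, respectively. Section 5 contains an example and Section 6 concludes. Three lemmas are proved in the appendices.

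## 2 Preliminaries

Consider the loop
$$
\begin{aligned}
&\dot x=-ax+e\ \text{ between resets},\qquad x(t^+)=\gamma x(t)\ \text{ if } e_r(t)=0,\\
&e=r-P(x+d),\qquad e_r=\mathcal C_s e,
\end{aligned}\tag{1}
$$
with $a\ge0$ and $-1<\gamma<1$. The reset element is a GFORE if $a>0$ and a CI if $a=0$. The strictly proper transfer function $P$ collects the plant, the linear controllers and the gain of the reset element. The shaping filter $\mathcal C_s$ is proper and stable. Both are real rational and minimally realized. The overall state is $X$, and the inputs $r,d$ are bounded and piecewise continuous. The base linear loop is stable exactly when
$$F(s)=\frac1{s+a+P(s)}$$
is stable.

**Definition 1.** A *solution* is left-continuous and has finitely many resets on each compact subinterval of its domain, all at zeros of $e_r$. The loop is *stable* if there are $C,\eta>0$ such that every solution satisfies
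$$|X(t)|\le Ce^{-\eta t}|X(0)|+C\sup(|r|+|d|)$$
on its domain. The loop *diverges* if, for $r=d=0$, it has an exponentially growing solution on $[0,\infty)$ along which all zeros of $e_r$ are simple, are uniformly separated, and produce a reset.

Solutions may skip resets, so the stability statements also cover time regularization. Divergence refers to the plain zero-crossing law, and involves neither grazing nor Zeno behaviour.

The *$H_\beta$ condition* [2,7,12] is used in the following form: the base linear loop is stable and, for some $\beta\in\mathbb R$,
$$H=(1+\beta\mathcal C_sP)F$$
satisfies $\Re H(j\omega)>0$ for all $\omega$ and $\lim_{\omega\to\infty}\omega^2\Re H(j\omega)>0$. With the argument $j\omega$ omitted, let
$$
\Phi=\frac{\Re H}{|F|^2}=a+\Re P+\beta\,\Re\big[\mathcal C_s\big(P(a-j\omega)+|P|^2\big)\big],\tag{2}
$$
$$
M=1+a+|P|,\qquad \nu=\inf_{\omega}\ \Phi/M^2 .
$$
For a stable base loop $(1+\omega)M|F|$ is bounded above and away from zero. The $H_\beta$ condition is then equivalent to $\nu>0$, and $\nu$ can be read from the FRF.

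**Definition 2.** An *error* is a stable, strictly proper, real rational $\Delta$. An *envelope* is a non-increasing $W:[0,\infty)\to(0,\infty)$ such that $(1+\omega)W(\omega)$ is non-decreasing. Its *area* is
$$\mathcal A(W)=\int_0^\infty\frac{W(\omega)}{1+\omega}\,d\omega\in[W(0),\infty].$$
The *margin* $\epsilon^*(W)$ is the supremum of all $\epsilon\ge0$ such that (1), with $P+\Delta$ in place of $P$, is stable for every error with $|\Delta(j\omega)|\le\epsilon W(\omega)$ for all $\omega\geq0$.

The envelope $W=1$ gives the $H_\infty$ margin and has infinite area. Errors of bandwidth $\Omega$ are described by
$$W_\Omega(\omega)=\min\Big\{1,\frac{1+\Omega}{1+\omega}\Big\},\qquad \mathcal A(W_\Omega)=1+\ln(1+\Omega).$$

**Definition 3.** $P$ is of *Type U* if it has poles in the open right half-plane and all of these are simple. It is of *Type R* if it has a pole of order at least two at the origin and all its other poles are in the open left half-plane.

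Type R includes a mass with damped flexible modes under PD or PID control. In the proofs, $C$ denotes constants that may change from line to line.

## 3 Stability under errors of small area

**Theorem 1.** Suppose that (1) satisfies the $H_\beta$ condition. For an error $\Delta$ let
$$V(\omega)=\sup_{\omega'\ge\omega}|\beta\,\mathcal C_s(j\omega')\Delta(j\omega')|,\qquad \kappa=\max\{1,1-\gamma\}.$$
The loop with $P+\Delta$ in place of $P$ is stable if both of the following hold.

- $\|\Delta\|_\infty+6V(0)<\min\{1,\nu\}$.
- $I:=\displaystyle\int_1^\infty V(\omega)\frac{d\omega}{\omega}<\frac{\pi(1-\gamma^2)}{8\kappa^2}$.

**Proof.** A tilde marks quantities formed with $\tilde P=P+\Delta$. There are four steps.

- Step 1: the loss of positivity in $\tilde\Phi$ is bounded.
- Step 2: an energy identity is derived.
- Step 3: the high-frequency content of the reset state is bounded.
- Step 4: the estimates are combined.

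*Step 1.* From $\nu M^2\le\Phi\le(1+|\beta\mathcal C_sP|)/|F|$ one obtains $|F\Delta|\le(\|\Delta\|_\infty+V(0))/\nu<1$. Hence $\tilde F=F/(1+F\Delta)$ is stable. By (2) and $|\Delta|\le1$,
$$
\tilde\Phi(\omega)\ge\big(\nu-\|\Delta\|_\infty-2V(0)\big)M^2-\omega V(\omega).\tag{3}
$$

*Step 2.* Take a solution on $[0,T]$ and continue it with zero inputs and no resets. Let $t_k<T$ be its reset instants, and put
$$x_k=x(t_k),\qquad w_k=(\gamma-1)x_k,\qquad S=\sum_k x_k^2,$$
$$R=\sup(|r|+|d|),\qquad D^2=|X(0)|^2+(1+T)R^2 .$$
The constants below depend neither on $T$ nor on the solution.

The superscript $l$ marks the response of the perturbed base linear loop to the same initial state and inputs. Let $y=x-\beta e_r$. For some $\eta>0$, both $|\dot x^l|$ and $|y^l|$ are bounded by a constant times the non-increasing function
$$m(t)=|X(0)|e^{-\eta t}+R\min\{1,e^{-\eta(t-T)}\}.$$
Moreover $m(0)+\|m\|_2+\|X^l\|_2\le CD$.

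The difference $X-X^l$ is the response to the impulses $w=\sum w_k\delta_{t_k}$ injected into $\dot x$. Thus $v=x-x^l=\tilde Fw$ and $y-y^l=\tilde Hw$. The impulse response $\tilde h$ of $\tilde H$ has $\tilde h(0^+)=1$. Write
$$\langle\varphi\rangle=\frac1\pi\int_0^\infty\varphi(\omega)|\hat v(j\omega)|^2d\omega,\qquad Z^2=\langle M^2\rangle<\infty .$$
The function $\Re\tilde H(j\omega)$ is integrable and is the Fourier transform of $\tilde h(|t|)/2$. Therefore
$$\langle\tilde\Phi\rangle=\tfrac12\sum_{k,k'}w_kw_{k'}\tilde h(|t_k-t_{k'}|)=\sum_kw_k\big(y(t_k)-y^l(t_k)+\tfrac12w_k\big).$$
Since $y(t_k)=x_k$, this reads
$$
\langle\tilde\Phi\rangle+\frac{1-\gamma^2}{2}S=-\sum_kw_ky^l(t_k).\tag{4}
$$

Let dots denote derivatives between resets. Since $\dot v=-(a+\tilde P)v$, one has $\|\dot v\|_2\le Z$ and $\|\dot x\|_2\le Z+CD$. Multiply $|x_k|\le|\gamma||x_{k-1}|+\int_{t_{k-1}}^{t_k}|\dot x|$ by $m(t_k)$ and sum over $k$. This gives
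$$(1-|\gamma|)\sum_km(t_k)|x_k|\le m(0)|x(0)|+\int_0^\infty m|\dot x| .$$
Hence the right-hand side of (4) is at most $CD(D+Z)$.

*Step 3.* Suppose that $[t,t+h)$ contains $n\ge1$ resets, the first at $t_k$. Then $x(t+h)-x(t)$ equals $(\gamma^n-1)x_k$ plus an integral of $\dot x$ with weights of modulus at most one. Also $|\gamma^n-1|\le\kappa$. Let $g=|\dot v|+2|\dot x^l|$, and extend $v$ and $g$ by zero to $t<0$. For all $t$ and all $h>0$,
$$|v(t+h)-v(t)|^2\le2\kappa^2\!\!\sum_{t\le t_k<t+h}\!\!x_k^2+2h\int_t^{t+h}g^2 .$$
Integration in $t$ and Plancherel's theorem yield $\langle1-\cos\omega h\rangle\le\kappa^2hS+h^2\|g\|_2^2$. Averaging over $h$ with density $\Omega e^{-\Omega h}$ gives
$$\Big\langle\frac{\omega^2}{\omega^2+\Omega^2}\Big\rangle\le\frac{\kappa^2S}{\Omega}+\frac{2\|g\|_2^2}{\Omega^2}.$$
Because $V$ is non-increasing,
$$\frac\pi4\,\omega V(\omega)\le\int_0^\omega\frac{\omega^2V(\Omega)}{\omega^2+\Omega^2}d\Omega\le V(0)+\int_1^\infty\frac{\omega^2V(\Omega)}{\omega^2+\Omega^2}d\Omega .$$
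Consequently
$$
\langle\omega V\rangle\le\frac4\pi\Big(V(0)Z^2+\kappa^2IS+2V(0)(Z+CD)^2\Big).\tag{5}
$$

*Step 4.* Since $2+12/\pi<6$, relations (3)–(5) imply
$$\big(\nu-\|\Delta\|_\infty-6V(0)\big)Z^2+\Big(\frac{1-\gamma^2}2-\frac{4\kappa^2I}\pi\Big)S\le CD(D+Z).$$
Both coefficients are positive, so $Z\le CD$. The transform of $X-X^l$ is bounded by $C|\hat w|/(1+\omega)\le CM|\hat v|$, hence $\|X\|_2\le CD$. Resets do not increase $|X|$, so integrating $\frac d{dt}|X|^2$ gives a constant $K$ with
$$|X(T)|^2+\int_0^T|X|^2\le K\big(|X(0)|^2+(1+T)R^2\big).$$
Apply this inequality on $[t,T]$ and integrate over $t\in[0,T]$. The result is $T|X(T)|^2\le K^2|X(0)|^2+C(1+T)^2R^2$. Choosing $T=2K^2$ and iterating proves stability. ∎

The perturbed loop need not satisfy the $H_\beta$ condition, since the term $\omega V(\omega)$ in (3) may be very large. That term is offset by the energy removed at the resets, which the $H_\beta$ condition discards.

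**Corollary 1.** Suppose that (1) satisfies the $H_\beta$ condition.

1. If $\mathcal C_s$ is strictly proper, then $\epsilon^*(1)>0$.
2. If $a>0$, there is $c>0$ such that, for all large $\omega_f$, the loop with shaping filter $\mathcal C_s\,\omega_f/(s+\omega_f)$ has $\epsilon^*(1)\ge c/\ln\omega_f$.

**Proof.** In the first case $V(\omega)\le C\|\Delta\|_\infty/(1+\omega)$, and Theorem 1 applies.

In the second case let $b=\beta\mathcal C_s(\infty)\lim_{s\to\infty}sP(s)$, so that $\Phi(\infty)=a-b>0$. By (2), the new filter changes $\Phi$ into
$$\Phi+\frac{b\,\omega^2}{\omega^2+\omega_f^2}+O(M^2/\omega_f).$$
This is at least $(\nu-o(1))M^2$ for $\omega\le\sqrt{\omega_f}$, and at least $\min\{a,a-b\}-o(1)$ for larger $\omega$. The new value of $\nu$ is thus bounded away from zero. Finally, $V(\omega)\le C\|\Delta\|_\infty\min\{1,\omega_f/\omega\}$, so that $I\le C\|\Delta\|_\infty\ln\omega_f$. ∎

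## 4 Instability under errors of large area

Frequent resets keep $x$ small and nearly open the loop. A plant of Type U or R can then be made to diverge. This section constructs an error that causes such resets: it returns the jumps of $x$ as narrow echoes, which push $e_r$ briefly through zero.

### 4.1 Diverging patterns

A brief excursion through zero produces two resets, and so multiplies $x$ by approximately $\gamma^2$. This motivates the following definition.

**Definition 4.** Let $\sigma$ be real with $|\sigma|>1$. Let $0=t_0<\dots<t_{N-1}<\tau$, with $t_1,\dots,t_{N-1},\tau$ linearly independent over $\mathbb Q$. A *diverging pattern* is a left-continuous function $X^0$ on $\mathbb R$ with $X^0(t+\tau)=\sigma X^0(t)$. It follows the unforced base linear loop, apart from jumps of $x^0$ at the instants $t_i+n\tau$, and one of the following holds.

- (a) $e_r^0$ has no zeros, and every jump multiplies $x^0$ by $\gamma^2$.
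- (b) $e_r^0$ vanishes exactly on $\tau\mathbb Z$, where it changes sign with non-zero one-sided derivatives. The jumps multiply $x^0$ by $\gamma$ on $\tau\mathbb Z$ and by $\gamma^2$ at the other instants.

Let $\mathcal E=\{i:e_r^0(t_i)\ne0\}$ index the extra resets.

**Lemma 1.** Suppose that the base linear loop is stable, $P$ is of Type U or R, and $\mathcal C_s$ does not vanish at any pole of $P$ in the closed right half-plane. Then the loop has a diverging pattern. So does every loop with sufficiently close state-space matrices.

**Proof.** See Appendix A. ∎

Fix a pattern of a loop whose base linear loop is stable. Assume $\mathcal C_s(\infty)\neq0$, and scale the filter so that $\mathcal C_s(\infty)=1$. All signals and impulse trains below satisfy $f(t+\tau)=\sigma f(t)$. They decay exponentially in backward time, so stable transfer functions act on them by convolution over the whole past.

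The weight of a train $\mu$ at time $t$ is written $\mu\{t\}$. Let $w$ be the train of jumps of $x^0$. Then $x^0=Fw$ and $e_r^0=-\mathcal C_sPFw$, so $w\neq0$. If $s_k=s_0+2\pi jk/\tau$ are the roots of $e^{s\tau}=\sigma$, then
$$
(Yw)(t)=\frac1\tau\sum_{k\in\mathbb Z}Y(s_k)\Big(\sum_iw\{t_i\}e^{-s_kt_i}\Big)e^{s_kt}.\tag{6}
$$
This function is $C^2$ whenever $Y(s)=O(s^{-4})$.

An *echo train* is a finite real linear combination of copies of $w$ with positive delays.

**Lemma 2.** Any real weights at $t_0,\dots,t_{N-1}$ are attained by an echo train. Moreover, there is an echo train $\mu$ with $\mu\{t_i\}=e_r^0(t_i)$ for all $i$, and $|\mu\{t\}|\le\frac12|e_r^0(t)|$ whenever $t$ is not of the form $t_i+n\tau$.

**Proof.** See Appendix B. ∎

Let $\mathcal Y$ be the space of functions $Y$ such that $(s+1)^3Y$ is analytic in the open right half-plane, continuous on its closure including $\infty$, and real on the real axis. Its norm is $\|(s+1)^3Y\|_\infty$. Stable rational functions are dense in $\mathcal Y$, because polynomials are dense in the disc algebra. Put
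$$J=\mathcal C_s\,(s+a)F^2=1/s+O(s^{-2}).$$

**Lemma 3.** Let $\Lambda$ map $Y\in\mathcal Y$ to the vector of the numbers $(F^2Yw)(t_i)$ and $(JYw)(t_i)$, for $0\le i<N$, and $(sJYw)(t_i)$, for $i\in\mathcal E$. Then $\Lambda$ is onto $\mathbb R^{2N+|\mathcal E|}$.

**Proof.** See Appendix C. ∎

By density, there is a finite-dimensional space $\mathcal Y_0\subset\mathcal Y$ of stable rational functions on which $\Lambda$ is bijective.

### 4.2 Construction of the error

**Theorem 2.** Suppose that the base linear loop is stable, $\mathcal C_s(\infty)\ne0$, and a diverging pattern exists. Then there is $c_2<\infty$ with the following property. For every envelope $W$ and every $\epsilon>c_2/\mathcal A(W)$, some error with $|\Delta(j\omega)|\le\epsilon W(\omega)$ makes the loop diverge.

**Proof.** The error is sought in the form $\Delta=Y/(1-FY)$, for which $\tilde F=F-F^2Y$. The perturbed base loop, driven by $w$, has the signals
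$$
x=(F-F^2Y)w,\qquad e=-\big(PF+(s+a)F^2Y\big)w,\qquad e_r=-(\mathcal C_sPF+JY)w .\tag{7}
$$
These are affine in $Y$. Choose $U=u_1/(s+1)+u_2/(s+1)^2$ such that $\mathcal C_sPF-JU=O(s^{-4})$. Then $e_r\in C^2$ for all $Y$ in the affine space $\mathcal Y-U$.

Call $Y\in\mathcal Y-U$ *tangent* if the following hold.

- (T1) $x(t_i)=x^0(t_i)$ and $e_r(t_i)=0$ for all $i$, and $\dot e_r(t_i)=0$ for $i\in\mathcal E$.
- (T2) $e_re_r^0>0$ except at the instants $t_i+n\tau$, and $\ddot e_r(t_i)e_r^0(t_i)>0$ for $i\in\mathcal E$. In case (b), also $\dot e_r(0)\dot e_r^0(0^+)>0$.

The tangent functions form a convex set. The proof has three steps.

- Step 1: a tangent function is built in each sufficiently high octave.
- Step 2: these functions are averaged under the envelope.
- Step 3: the average is made rational and each tangency is split into two crossings.

*Step 1.* We claim that for every large $K$ there is a tangent $Y_K$ with
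$$
|Y_K(j\omega)|\le C\Big(\frac1{K+\omega}+\frac{K^2\omega}{(K+\omega)^3}\Big),\qquad\omega\ge0,\tag{8}
$$
where $C$ is independent of $K$. It is built as $Y_K=Y^{(1)}+Y^{(2)}+Y^{(3)}$. All estimates of signals are uniform on bounded time intervals.

Let $L_K=K^2/(s+K)^2$ and $Y^{(1)}=-U(1-L_K)$. This function is bounded by the first term of (8). It yields the trigger signal
$$e_r^{(1)}=L_Ke_r^0+(1-L_K)(e_r^0+JUw).$$
Here $e_r^0$ is locally Lipschitz and $e_r^0+JUw$ is $C^2$. Hence
$$e_r^{(1)}=e_r^0+O(1/K),\qquad \dot e_r^{(1)}=L_K\dot e_r^0+O(1/K),\qquad \ddot e_r^{(1)}=O(K).$$

Fix a smooth $\phi$ supported in $[-1,1]$, with $\phi(0)=1$, $\phi''(0)<0$, and $0\le\phi<1$ away from zero. Put $\phi_K(t)=\phi(Kt)$ and $\psi_K(t)=t\phi(Kt)$. Write $sJ=1+Q$, where $Q$ is stable and strictly proper, and let $q_1=\lim_{s\to\infty}sQ$.

Take $\mu$ from Lemma 2. Take also an echo train $\mu_K$ with
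$$\mu_K\{t_i\}=\dot e_r^{(1)}(t_i)-q_1e_r^0(t_i),\qquad i\in\mathcal E,$$
and with $\mu_K\{0\}=0$ in case (b). By Lemma 2, $\mu_K$ can be chosen as a combination of $N$ fixed echo trains with bounded coefficients. Let
$$B=\phi_K*\mu+\psi_K*\mu_K .$$
Then $B=k_K*w$, where $k_K$ is a bounded combination of fixed delays of $\phi_K$ and $\psi_K$. For large $K$ it is supported in $(0,\infty)$. Let $Y^{(2)}=s\hat k_K(s)$. This function belongs to $\mathcal Y$ and is bounded by the second term of (8), because $\hat\phi$ decays rapidly.

Adding $Y^{(2)}$ subtracts $(1+Q)B$ from $e_r$. One has $B=O(1)$ and $\dot B=O(K)$, and the integral of $|B|$ over a period is $O(1/K)$. Therefore $Y^{(1)}+Y^{(2)}$ gives
$$
\begin{aligned}
e_r&=e_r^0-\phi_K*\mu+O(1/K),\\
\dot e_r&=\dot e_r^{(1)}-\dot B-q_1B+O(1/K),\\
\ddot e_r&=-\ddot\phi_K*\mu+O(K).
\end{aligned}\tag{9}
$$
It also gives $x-x^0=(1-L_K)F^2Uw-sF^2B=O(1/K)$. Thus the equalities (T1) hold up to $O(1/K)$. By Lemma 3, a term $Y^{(3)}\in\mathcal Y_0$ of norm $O(1/K)$ makes them exact. This term preserves (8) and (9).

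It remains to check (T2). Choose $\ell>0$ with $\phi''\le\phi''(0)/2$ on $[-\ell,\ell]$, and consider three regions.

- For $i\in\mathcal E$ and $|t-t_i|\le\ell/K$, the last line of (9) shows that $\ddot e_r$ has the sign of $e_r^0(t_i)$. Together with (T1) this gives (T2) there.
- In case (b), $B$ vanishes on a fixed small neighbourhood of $0$ for large $K$. There $\dot e_r=L_K\dot e_r^0+O(1/K)$ has the sign of $\dot e_r^0(0^\pm)$, and $e_r(0)=0$.
- On the rest of a period, $|e_r^0|$ is bounded away from zero. Moreover $|\phi_K*\mu|\le\vartheta|e_r^0|+O(1/K)$, where $\vartheta=\max\{\frac12,\max_{|t|\ge\ell}\phi\}<1$. Hence $e_re_r^0>0$.

This proves the claim.

*Step 2.* By (8), $\|FY_K\|_\infty=O(1/K)$. Fix $n_0\geq0$, independent of $W$, such that $Y_K$ exists and $\|FY_K\|_\infty\le1/4$ for $K\ge2^{n_0}$. By convexity,
$$Y^*=\frac1\Sigma\sum_{n=n_0}^{n_1}W(2^n)Y_{2^n},\qquad\Sigma=\sum_{n=n_0}^{n_1}W(2^n),$$
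is tangent, and $\|FY^*\|_\infty\le1/4$. Every envelope satisfies $W(K)\le W(\omega)(K+\omega)/K$ for $K\geq1$. Hence
$$
|Y^*(j\omega)|\le\frac{CW(\omega)}\Sigma\sum_{n\ge0}\Big(2^{-n}+\frac{2^n\omega}{(2^n+\omega)^2}\Big)\le\frac{C_1W(\omega)}\Sigma .\tag{10}
$$
Since $W(0)\le(1+2^{n_0})W(2^{n_0})$, one also has
$$\mathcal A(W)\le W(0)\ln(1+2^{n_0})+\sum_{n\ge n_0}W(2^n)\le C_2\sum_{n\ge n_0}W(2^n).$$
The constants $C_1,C_2$ depend on neither $W$ nor $n_1$. Put $c_2=4C_1C_2$. Given $\epsilon>c_2/\mathcal A(W)$, fix $n_1$ such that $4C_1/\Sigma\le\epsilon$.

*Step 3.* Let $x_i=x^0(t_i)$. For small $\delta\ge0$ and $b\in\mathbb R^{\mathcal E}$, replace $w$ in (7) by the train with weights $(\gamma-1)x_i$ at all $t_i$ and $(\gamma-1)b_i$ at $t_i+\delta$, $i\in\mathcal E$. For $\delta=0$ and $b_i=\gamma x_i$ this train is $w$.

Take $Y=Y'+Y''$, with $Y'\in\mathcal Y-U$ and $Y''\in\mathcal Y_0$, and impose
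$$
\begin{gathered}
x(t_i)=x_i,\qquad e_r(t_i)=0\qquad(0\le i<N),\\
\int_0^1\dot e_r(t_i+\theta\delta)\,d\theta=0,\qquad b_i=\gamma e^{-a\delta}x_i+\int_0^\delta e^{-a(\delta-t)}e(t_i+t)\,dt\qquad(i\in\mathcal E).
\end{gathered}\tag{11}
$$
These equations are polynomial in the unknowns $(Y'',b)$, with coefficients continuous in the parameters $(Y',\delta)$. At $(Y',\delta)=(Y^*,0)$ they are solved by $Y''=0$ and $b_i=\gamma x_i$. The Jacobian there is block triangular, with diagonal blocks $-\Lambda|_{\mathcal Y_0}$ and the identity. By the implicit function theorem, (11) has a solution that depends continuously on nearby parameters.

Choose $Y'$ rational and close to $Y^*$, and $\delta>0$ small. By (6) and dominated convergence, $e_r$ is $C^2$-close to the trigger signal of $Y^*$. By (11) it vanishes at all $t_i$ and at $t_i+\delta$, $i\in\mathcal E$. By (T2) it is strictly convex or concave near the extra instants, has non-zero derivative near $0$ in case (b), and is non-zero elsewhere. These zeros and their translates are therefore simple, and there are no others.

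By (11), $x$ jumps from $x_i$ to $\gamma x_i$ at $t_i$. For $i\in\mathcal E$ it then reaches $b_i$ at $t_i+\delta$ and jumps to $\gamma b_i$. So the impulses are exactly those prescribed by the reset law.

Finally, $|Y-Y^*|\le o(1)(1+\omega)^{-3}$ and $W(\omega)\ge W(0)/(1+\omega)$. The choice can thus be made with $|Y|\le2C_1W/\Sigma$ and $\|FY\|_\infty\le1/2$. Then $\Delta=Y/(1-FY)$ is an error with $|\Delta|\le\epsilon W$. The perturbed reset loop has a non-zero solution with $X(t+\tau)=\sigma X(t)$, so it diverges. ∎

### 4.3 The area law

**Theorem 3.** Suppose that all of the following hold.

- The loop (1) satisfies the $H_\beta$ condition.
- $\mathcal C_s(\infty)\ne0$, for instance $\mathcal C_s=1$.
- $P$ is of Type U or of Type R.

Then there are $0<c_1\le c_2<\infty$, depending only on the nominal loop, such that every envelope $W$ satisfies
$$\frac{c_1}{\mathcal A(W)}\le\epsilon^*(W)\le\frac{c_2}{\mathcal A(W)} .$$
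In particular, the margin is positive if and only if $\int_1^\infty W(\omega)\,d\omega/\omega<\infty$, and errors of arbitrarily small $H_\infty$ norm make the loop diverge.

**Proof.** If $|\Delta|\le\epsilon W$, then $\|\Delta\|_\infty$, $V(0)$ and $I$ are all at most $C\epsilon\mathcal A(W)$. Theorem 1 gives the lower bound.

At a pole $p$ of $P$ in the closed right half-plane, $H(p)=\beta\mathcal C_s(p)$. Since $\Re H(p)>0$, it follows that $\mathcal C_s(p)\ne0$. Lemma 1 and Theorem 2 give the upper bound. ∎

Thus $\epsilon^*(W_\Omega)$ is of order $1/\ln\Omega$. Repeating the $H_\beta$ test for each admissible plant gives much less.

**Proposition 1.** Under the hypotheses of Theorem 3 there is $c_3$ such that, for all large $\Omega$, some error with $|\Delta|\le(c_3/\Omega)W_\Omega$ violates the $H_\beta$ condition for every value of $\beta$.

**Proof.** Scale so that $\mathcal C_s(\infty)=1$. Let $\beta$ be the nominal parameter, and take $\Delta=\operatorname{sign}(\beta)\,\epsilon\Omega/(s+\Omega)$ with $\epsilon\le1$. Then $|\Delta|\le\epsilon W_\Omega$. Suppose that the perturbed loop passes the test with $\tilde\beta$.

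Let $p$ be a pole of $P$ in the open right half-plane (Type U), or $p=0$ (Type R). Since $\tilde H(p)=\tilde\beta\mathcal C_s(p)$, the parameters $\tilde\beta$ and $\beta$ have the same sign. Near $p$ there is a point $s_*$ with $\Re s_*>0$ and $\Re(s_*+a+P(s_*))<-2$. The inequality $\Re\tilde H(s_*)>0$ then forces $|\tilde\beta|\ge\beta_0$, where $\beta_0>0$ is independent of $\epsilon$ and $\Omega$.

With $p_1=\lim_{s\to\infty}sP$, the condition $\tilde\Phi(\infty)>0$ gives $|\tilde\beta|(\epsilon\Omega-|p_1|)<a$. This is impossible if $\epsilon\Omega=c_3>|p_1|+a/\beta_0$. ∎

## 5 Illustrative example

Consider a mass under PD control in series with a GFORE:
$$P=\frac{3s+1}{s^2},\qquad a=3,\qquad\gamma=0,\qquad\mathcal C_s=1 .$$
Here $F=s^2/(s+1)^3$, so the base linear loop tolerates every error with $\|\Delta\|_\infty<3\sqrt3/2$. For $\beta=1/3$,
$$\Phi=2+\omega^{-2}+\tfrac13\omega^{-4},\qquad M^2\le32+18\omega^{-2}+2\omega^{-4}.$$
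Hence $\nu\ge1/18$, and the $H_\beta$ condition holds. By Theorem 3, the $H_\infty$ margin of the reset loop is nevertheless zero.

*Errors of finite bandwidth.* Let $|\Delta|\le0.018\,W_\Omega$ with $\Omega\ge1$. Then $\|\Delta\|_\infty+6V(0)\le0.054<1/18$ and $I\le0.006(2+\ln\Omega)$. Theorem 1 proves stability for all $\Omega\le10^{27}$.

The $H_\beta$ test fails much earlier. For $\Delta=0.018\,\Omega/(s+\Omega)$, evaluating (2) at $\omega=1/2$ requires $\beta>1/40$. The limit $\omega\to\infty$ requires $\beta(3+0.018\,\Omega)<3$. No $\beta$ satisfies both once $\Omega\ge6500$.

*A low-pass shaping filter.* For $\mathcal C_s=\omega_f/(s+\omega_f)$, the function $\Phi$ decreases by at most $(2+\frac83\omega_f+\frac13\omega^{-2})/\omega_f^2$. With $\omega_f=100$ this leaves $\nu>0.0547$. For $\|\Delta\|_\infty\le0.018$ one has $I<0.04$. All such errors are therefore tolerated, whatever their bandwidth.

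*A stable plant.* For small $\eta>0$, the loop with $P=(3s+1)/(s+\eta)^2$ and $\mathcal C_s=1$ still satisfies the $H_\beta$ condition. By the last statement of Lemma 1 and by Theorem 2, its $H_\infty$ margin is also zero.

## 6 Conclusion

For first order reset loops that satisfy the $H_\beta$ condition, FRF errors of small peak and small area preserve stability. With a biproper shaping filter and a linear part of Type U or R, the area determines the margin up to constants. Small errors destabilize these loops only when spread over very many decades, so the loops are far more robust than the $H_\beta$ test indicates, although they have no $H_\infty$ margin.

The instability results exhibit a growing solution of the ideal zero-crossing law. They do not show that it attracts other solutions, and they do not apply under a prescribed dwell time. Sharp constants, a classification of all stable plants, and second order reset elements remain open.

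## Appendix A. Proof of Lemma 1

Let $g>0$ be $C^1$ on $[0,1]$, with $\int_0^1d\theta/g=1$. Define $\theta_i$ by $\int_0^{\theta_i}d\theta/g=i/N$. Move the interior points by $O(N^{-2})$ so that $\theta_1,\dots,\theta_{N-1},1$ are rationally independent. Then $\theta_{i+1}-\theta_i=g(\theta_i)/N+O(N^{-2})$. Put $t_i=\tau\theta_i$ and apply the jumps of Definition 4.

In each case below, the relation $X(\tau)=\sigma X(0)$ is completed to a square system of continuous equations. As $N\to\infty$, the system converges uniformly near a non-degenerate zero of a $C^1$ limit. By Brouwer degree it has zeros in a small fixed ball for large $N$, and all of these tend to the limiting zero.

*Type U.* Take $g=1$. Let $\zeta$ be the state of $P$ and $\mathcal C_s$, with $\dot\zeta=A\zeta+Bx$ and $e_r=C_e\zeta$. The jumps contract $x$ at intervals of length $O(1/N)$. Hence $x(\tau)\to0$ and $\zeta(t)\to e^{At}\zeta(0)$, locally uniformly in the data.

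Suppose that $P$ has a real pole $p>0$. Fix $\tau$ so small that $e^{p\tau}$ is a simple eigenvalue of $e^{A\tau}$. Its eigenvector is not annihilated by $C_e$, since $\mathcal C_s(p)\ne0$. Add the equation $e_r(0)=1$, with unknowns $(X(0),\sigma)$. The limit has a non-degenerate zero with $\sigma=e^{p\tau}$ and $e_r=e^{pt}$. This gives a pattern of kind (a).

Otherwise let $p=\lambda+j\omega_0$ be a pole in the open right half-plane with largest imaginary part. Add the equations $C_e\zeta(0)=0$ and $C_eA\zeta(0)=1$, with unknowns $(X(0),\sigma,\tau)$. The limit has a zero with
$$\tau=\pi/\omega_0,\qquad\sigma=-e^{\lambda\tau},\qquad e_r=e^{\lambda t}\sin(\omega_0t)/\omega_0 .$$
The linearized periodicity equation is
$$(e^{A\tau}-\sigma)\,\delta\zeta+(\sigma A\,\delta\tau-\delta\sigma)\,\zeta(0)=0 .$$
The matrix $e^{A\tau}-\sigma$ vanishes on the real eigenplane of $p$, and is invertible on the complementary invariant subspace. The vectors $\zeta(0)$ and $A\zeta(0)$ span the plane. Hence $\delta\tau=\delta\sigma=0$ and $\delta\zeta$ lies in the plane. The two added equations then force $\delta\zeta=0$, so the zero is non-degenerate.

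Along the nearby zeros, $x(0)=x(\tau)/\sigma\to0$. Thus $x\to0$ uniformly, and $e_r$ converges uniformly together with its derivative. Since $e_r(0)=e_r(\tau)=0$, this gives a pattern of kind (b).

*Type R.* Write $P=\sum_{l=1}^mp_ls^{-l}+P_1$, with $m\ge2$ and $P_1$ stable. The closed-loop characteristic polynomial is Hurwitz, so its constant term is positive. This gives $p_m>0$.

Set $\tau^{m+1}=\rho N$, with $\rho$ in a compact subset of $(0,\infty)$. Then $\tau\to\infty$ and $\tau/N\to0$. Use the time $\theta=t/\tau$, with derivatives marked by primes. Let $y$ be the output of the chain of $m$ integrators driven by $x$, and let $u=\tau^mx$. Between jumps,
$$y^{(m)}=u,\qquad u'=-a\tau u+\rho Ne,\qquad e=-\sum_lp_l\tau^{l-m}y^{(m-l)}-P_1x .$$
Take as state $\mathbf y=(y,\dots,y^{(m-1)})$, $u$, and the states of $P_1$ and $\mathcal C_s$.

Contraction at the jumps gives $|u(\theta)|\le C(|u(0)|+\sup_{[0,\theta]}|e|)$. By Gronwall's inequality, bounded initial states give uniformly bounded solutions on $[0,1]$. For $\theta$ bounded away from zero, $e=-p_my+o(1)$, so that
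$$u(\theta_{i+1})=\gamma^2u(\theta_i)-\rho p_mg(\theta_i)y(\theta_i)+o(1).$$
Since $gy$ is uniformly Lipschitz, $u(\theta_i)=-\rho p_mg(\theta_i)y(\theta_i)/(1-\gamma^2)+o(1)$. Between jumps $u$ is affine up to $o(1)$, with mean $\frac12(1+\gamma^2)u(\theta_i)+o(1)$. Hence $\mathbf y$ converges uniformly to the solution of
$$y^{(m)}=-\varrho\,g\,y,\qquad\varrho=\frac{\rho p_m(1+\gamma^2)}{2(1-\gamma^2)} .$$
At $\theta=1$ the remaining states converge to multiples of $y(1)$, and $e_r$ converges to $-p_m\mathcal C_s(0)y(1)$.

Add the equations $e_r(\tau)=0$ and $y'(0)=1$, and let the unknowns be the initial state, $\sigma$ and $\rho$. After elimination of the remaining states, the limit system is
$$\mathbf y(1)=\sigma\mathbf y(0),\qquad y(1)=0,\qquad y'(0)=1 .$$

- For $m=2$ take $g'>0$. Let $\varrho$ be the first Dirichlet eigenvalue of $y''=-\varrho gy$, and $y$ its eigenfunction. Then $\sigma=y'(1)<0$ and $\sigma^2-1=\varrho\int_0^1g'y^2>0$. The zero is non-degenerate because $y'(1)\,\partial_\varrho y(1)=\int_0^1gy^2\ne0$.
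- For $m\ge3$ take $g=1$, $\varrho^{1/m}=\pi/\sin(\pi/m)$ and $y=e^{\pi\theta\cot(\pi/m)}\sin(\pi\theta)/\pi$. Then $\sigma=-e^{\pi\cot(\pi/m)}<-1$. Non-degeneracy follows as for the complex pole above, with $A$ the companion matrix of $s^m+1$ and $\varrho^{1/m}$ in the role of $\tau$. Indeed, all eigenvalues other than $e^{\pm j\pi/m}$ have smaller real part.

In both cases $y>0$ on $(0,1)$, with simple zeros at the endpoints. Extend the solutions for finite $N$ by $X(t+\tau)=\sigma X(t)$. On $\theta\le1$ the function $u$ is uniformly bounded and $y'$ is uniformly Lipschitz. Thus $e'=-p_my'+O(1/\tau)$ and $e_r'=-p_m\mathcal C_s(0)y'+O(1/\tau)$. Since $e_r(0)=e_r(\tau)=0$, this is a pattern of kind (b).

*Persistence.* Fix a large $N$. The degree on the ball is non-zero, and all zeros in the ball give patterns. Both properties survive a small change of the matrices, because $e_r$ and its one-sided derivatives depend continuously on the data. ∎

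## Appendix B. Proof of Lemma 2

Let $\Gamma\cong\mathbb Z^{N-1}$ be the subgroup of $\mathbb R$ generated by the $t_i$. It meets $\tau\mathbb Z$ only at zero. A train on $\Gamma+\tau\mathbb Z$ with finitely many impulses per period is therefore determined by its restriction to $\Gamma$. This restriction is an arbitrary element of the group ring $\mathbb R[\Gamma]$. A shift by $\theta\in\Gamma$ equals $\sigma^n$ times a delay by $\theta+n\tau$, which is positive for large $n$. Hence every element of the ideal $w*\mathbb R[\Gamma]$ is an echo train.

Every non-zero ideal of $\mathbb R[\Gamma]$ is dense in $\ell_2(\Gamma)$, because a non-zero trigonometric polynomial vanishes only on a null set of the torus. In a dense subspace, approximation can be combined with finitely many exact interpolation conditions. This proves the first claim.

For the second claim let $\lambda=\tau^{-1}\ln|\sigma|$. In case (a) take $s_0=\lambda$ and $z(t)=e^{s_0t}$. In case (b) take $s_0=\lambda+j\pi/\tau$ and $z(t)=\Im e^{s_0t}$. In both cases $|e_r^0|\ge q|z|$ for some $q>0$, and the two functions have the same zeros.

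Multiplication by $e^{s_0t}$ is an automorphism of $\mathbb C[\Gamma]$. Therefore
$$\mathcal I=\{\mu'\in\mathbb R[\Gamma]:\ e^{s_0t}\mu'\in w*\mathbb C[\Gamma]\}$$
is an ideal. It contains the non-zero real element $(e^{-s_0t}w)*(e^{-\bar s_0t}w)$. Choose $\mu'\in\mathcal I$ with $\mu'\{t_i\}=e_r^0(t_i)/z(t_i)$ for $i\in\mathcal E$, and $|\mu'\{t\}|\le q/2$ elsewhere on $\Gamma$. Then $\mu=z\mu'$ is the real or the imaginary part of an element of $w*\mathbb C[\Gamma]$. It is thus an echo train, and it has the required weights. ∎

## Appendix C. Proof of Lemma 3

Suppose that a linear combination of the listed functionals vanishes on $\mathcal Y$. Let its coefficients be $\alpha_i,\alpha_i',\alpha_i''$, with $\alpha_i''=0$ for $i\notin\mathcal E$. The combination also vanishes on the complexification of $\mathcal Y$, which contains
$$Y(s)=\Big(\frac{1-\sigma e^{-\tau s}}{s-s_k}\Big)^4 .$$
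This function is non-zero at $s_k$ and vanishes at every other root of $e^{s\tau}=\sigma$. By (6), the product
$$F(s)^2\Big(\sum_iw\{t_i\}e^{-st_i}\Big)\Big(\sum_i\pi_i(s)e^{st_i}\Big),\qquad\pi_i(s)=\alpha_i+(\alpha_i'+\alpha_i''s)(s+a)\mathcal C_s(s),$$
vanishes at every $s_k$.

Expand the product as $\sum_{\theta\in\Gamma}R_\theta(s)e^{s\theta}$, with $\Gamma$ as in Appendix B and rational $R_\theta$. The numbers $e^{2\pi j\theta/\tau}$, $\theta\in\Gamma$, are distinct. The sequences $k\mapsto k^nz^k$, for distinct pairs $(n,z)$ with $z\neq0$, are linearly independent. After clearing denominators, it follows that every $R_\theta$ is zero.

The group ring $\mathbb C(s)[\Gamma]$ has no zero divisors and $w\ne0$, so every $\pi_i$ is zero. The three terms of $\pi_i$ grow like $1$, $s$ and $s^2$ as $s\to\infty$. Hence all the coefficients vanish, and $\Lambda$ is onto. ∎
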